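# Undecidability of Resilient Supervisor Synthesis Against Covert Actuator Attackers, and Decidable Cases Under Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of deciding whether a discrete-event plant has a finite-state supervisor that keeps the unattacked behavior within a given damage-free range and admits no successful covert actuator attacker. We use the model of Lin, Zhu and Su, in which the attacker knows the supervisor and observes a subset of the events that the supervisor observes. We prove that the problem is undecidable for all four classes of attackers in that model: with or without eavesdropping of control commands, and with the damage-reachable or the damage-nonblocking goal. For non-eavesdropping attackers we settle every combination of the two usual normality assumptions. For the damage-reachable goal, the problem is decidable if the supervisor observes all controllable events; the proof uses Kruskal's tree theorem. For the damage-nonblocking goal, it is decidable if the attacker also observes all attackable events. In both cases, dropping a normality assumption makes it undecidable. For eavesdropping attackers that need not observe the attackable events, undecidability holds even if the supervisor observes every event and the closed-loop language is prescribed exactly.

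## 1 Introduction

The security of cyber-physical systems is now a standard topic in the supervisory control of discrete-event systems [1–6]. A covert actuator attacker overrides part of each control command in order to cause damage, and it must not be detected unless the damage has been done. Lin, Zhu and Su [1] showed that, for a given supervisor, the synthesis of such an attacker reduces to ordinary supervisor synthesis. They treat eavesdropping and non-eavesdropping attackers, each with two goals. Their reductions need neither of the following normality assumptions, which were made in [2]:

- **(NS)** the supervisor observes every controllable event;
- **(NA)** the attacker observes every attackable event.

Attacker synthesis is presented in [1] as a step towards the defender's problem, which is to synthesize a *resilient* supervisor, one against which no covert attacker succeeds. Tai, Lin and Su [5] list the decidability of this problem as open.

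In this paper we show that the problem is undecidable for each of the four attacker classes of [1]. As in [1], supervisors are finite-state and the attacker observes only events that the supervisor observes. We also assume that legal behavior causes no damage. For non-eavesdropping attackers we obtain the following classification.

| Assumptions | Damage-reachable goal | Damage-nonblocking goal |
|---|---|---|
| (NS) and (NA) | decidable (Theorem 1) | decidable (Theorem 2) |
| (NS) only | decidable (Theorem 1) | undecidable (Theorem 4) |
| (NA) only, or neither | undecidable (Theorem 3) | undecidable (Theorem 3) |

A single unobservable controllable event suffices for the last row. For eavesdropping attackers without (NA), both goals give undecidable problems, even under full observation and with a prescribed closed-loop language (Theorem 5).

These results relate to earlier work as follows.

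1. Resilient synthesis with a range specification is formulated in [3]. The special case of a prescribed closed-loop language, called obfuscation, comes from [4]. Both papers search among supervisors of bounded size. We show that in general no computable size bound makes such a search complete against covert attackers (Corollary 1).

2. Su [6] proves decidability of resilient synthesis against smart sensor attacks. Tai, Lin and Su [5] prove decidability for a prescribed closed-loop language against eavesdropping actuator attackers under (NA), and they point out the difficulty of removing (NA). Their monitor and their notion of covertness differ from those of [1], which we use. Theorems 1 and 2 allow a range of closed-loop languages, and Theorem 1 does not need (NA).

3. Deterring an attacker resembles enforcing opacity against an intruder who knows the supervisor [7, 8]. There, each secret string needs a non-secret string with the same observation. Here, each damaging string needs a harmless string that exposes every attack able to produce the damaging one. Without (NA), this relation involves the inclusion order on attack decisions as well as equality of observations.

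4. Several proof ideas come from other areas. Colouring two copies of each Turing machine configuration is adapted from Barceló, Figueira and Morvan [9]. Restarting a lossy simulation on a bounded budget is due to Mayr [10]. Chatterjee and Doyen [11] represent counters by numbers of indistinguishable histories. Kruskal's theorem is applied to ordered structures that evolve in time in [12].

Section 2 collects preliminaries and Section 3 describes the setup. Section 4 treats non-eavesdropping attackers and Section 5 treats eavesdropping attackers. Section 6 concludes.

## 2 Preliminaries

We use the standard notation of supervisory control [13]. The closed and marked behaviors of an automaton $G$ are $L(G)$ and $L_m(G)$. The alphabet $\Sigma$ has subsets $\Sigma_c$ and $\Sigma_o$ of controllable and observable events, with complements $\Sigma_{uc}$ and $\Sigma_{uo}$. The natural projection onto $\Sigma_o^*$ is $P$. We call elements of $\Sigma^*$ *strings* and elements of $\Sigma_o^*$ *words*.

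We use the following classical results.

**Kruskal's theorem** [14]: Consider finite rooted trees with labels from a fixed finite set, and count each node as its own descendant. Write $t'\preceq t$ if some label-preserving map from the nodes of $t'$ to those of $t$ sends the descendants of each node to descendants of its image. This quasi-order contains homeomorphic embedding, so it is a well-quasi-order. In a well-quasi-order, every set has a finite subset such that each element of the set is above some member of the subset.

**Cross-section theorem** [15]: If $L$ is regular and $h$ is a morphism of free monoids, then $h$ maps some regular subset of $L$ bijectively onto $h(L)$.

**Undecidability** [16, 17]: Halting of deterministic two-counter machines from zero counters is undecidable. No decidable set of Turing machines contains all those that accept the blank tape and none of those that halt and reject it.

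## 3 System Setup

### 3.1 Basic Ideas

A supervisor cannot prevent an attackable event from being enabled, but it can make enabling that event too risky. Suppose that every attack which permits a certain damaging string also permits a harmless string on which the attack is detected. The harmless string acts as a decoy, and no covert attacker can use the damaging one.

Keeping decoys available may open new routes to damage, which need decoys of their own. Under (NS), against non-eavesdropping attackers with the damage-reachable goal, we show that finite memory always suffices for this process. An unobservable controllable event changes the situation. It can force the supervisor to choose between using a decoy now and saving it, so decoys become a resource that can be counted. A second source of difficulty arises without (NA). One attack can then permit several decoys, and this links the supervisor's decisions on different histories.

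### 3.2 Formal Setup

We restate the model of [1] in terms of languages.

**Plant and damage**: The plant is a deterministic finite automaton $G$ over $\Sigma$. A finite automaton $H$ specifies damage. Strings in $L_m(H)$ are *damaging* and all others are *harmless*.

**Supervisor**: A supervisor assigns to each word $w$ a command $S(w)$ with $\Sigma_{uc}\subseteq S(w)\subseteq\Sigma$. Unless stated otherwise, this map is computed by a finite automaton. The unattacked closed-loop behavior is $L(S\Vert G)$.

**Actuator attacker**: An attack constraint consists of a set $\Sigma_{c,A}\subseteq\Sigma_c$ of *attackable* events and a set $\Sigma_{o,A}\subseteq\Sigma_o$ of events observed by the attacker. We call the events of $\Sigma_{o,A}$ *public* and those of $\Sigma_o-\Sigma_{o,A}$ *hidden*. The projection onto $\Sigma_{o,A}^*$ is $P_A$. Thus (NS) means $\Sigma_c\subseteq\Sigma_o$, and (NA) means $\Sigma_{c,A}\subseteq\Sigma_{o,A}$.

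For a non-eavesdropping attacker, the *view* of a string $s$ is $P_A(s)$. For an eavesdropping attacker, it is
$$\gamma_0\,P_A(\sigma_1)\,\gamma_1\cdots P_A(\sigma_n)\,\gamma_n,\qquad\text{where } P(s)=\sigma_1\cdots\sigma_n,\quad \gamma_i=S(\sigma_1\cdots\sigma_i).$$
An attacker is a finite-state map that assigns to each view the set of attackable events it enables.

**Attacked closed-loop system**: A string $s$ is *detected* if $P(s)\notin P(L(S\Vert G))$. Detection halts the system. The *generated* strings are defined inductively. The empty string is generated. A string $s\sigma\in L(G)$ is generated if $s$ is generated and undetected and one of the following holds:

- $\sigma$ is attackable and the attacker enables it at the view of $s$;
- $\sigma$ is not attackable and $\sigma\in S(P(s))$.

**Definition 1.** An attacker is *covert* if every generated detected string is damaging. It is *successful for the damage-reachable goal* if it is covert and some damaging string is generated. It is *successful for the damage-nonblocking goal* if it is covert and every generated string is a prefix of a generated damaging string. A supervisor is *resilient* if no attacker of the class under consideration is successful.

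**Problem 1** (resilient supervisor synthesis [3]). We are given $G$, $H$, the control and attack constraints, and finite automata $G_1,G_2$ with
$$\{\epsilon\}\subseteq L(G_1)\subseteq L(G_2)\subseteq L(G)-L_m(H).$$
A supervisor is *in range* if $L(G_1)\subseteq L(S\Vert G)\subseteq L(G_2)$. Decide whether a resilient supervisor in range exists.

All instances in this paper satisfy $\Sigma_{c,A}\subseteq\Sigma_o$. Detection is then immediate, as observed in the proof of [1, Theorem 3].

**Lemma 1.** *Let $\Sigma_{c,A}\subseteq\Sigma_o$. The generated undetected strings are those strings of $L(S\Vert G)$ in which each attackable event is enabled by the attacker when it occurs. The generated detected strings are their extensions in $L(G)$ by one attackable event that the attacker enables and the supervisor disables.*

*Proof.* Use induction on length. Let $s\in L(S\Vert G)$ and let $s\sigma$ be generated. If $\sigma\in S(P(s))$, then $s\sigma\in L(S\Vert G)$. Otherwise $\sigma$ is attackable, hence observable, and $P(s)\sigma\notin P(L(S\Vert G))$. ∎

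## 4 Synthesis Against Non-eavesdropping Actuator Attackers

### 4.1 The Damage-reachable Goal Under (NS)

**Theorem 1.** *Assume (NS). Against non-eavesdropping attackers with the damage-reachable goal, Problem 1 is decidable. If a resilient supervisor in range exists, even one with unbounded memory, then a finite-state one exists and can be computed.*

We first turn the problem into one about languages. Define the regular languages
$$O=P(L(G)),\qquad K_1=P(L(G_1)),\qquad K_2=O-P(L(G)-L(G_2))\,\Sigma_o^*.$$
Let $K_3$ be the set of $w\in K_2$ such that every prefix of $w$ ending in an attackable event is in $K_1$. With $L'=L(G)\cap\Sigma^*\Sigma_{c,A}$, put
$$D=P(L'\cap L_m(H)),\qquad T=P(L'-L_m(H))-K_1.$$

Under (NS), we have $L(S\Vert G)=L(G)\cap P^{-1}(K)$ for $K=P(L(S\Vert G))$. The languages $K$ that arise from supervisors in range, of any memory, are exactly the prefix-closed ones with $K_1\subseteq K\subseteq K_2$ and $K\Sigma_{uc}\cap O\subseteq K$. Finite-state supervisors correspond to regular $K$. By Lemma 1, the effect of a non-eavesdropping attacker depends only on $K$, so we identify the supervisor with $K$.

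We identify an attacker with the set $Z$ of pairs $(u,e)$ such that it enables $e$ at view $u$. The attack decisions needed to produce a word $w$ are
$$R(w)=\{(P_A(v),e)\mid ve\text{ is a prefix of }w,\ e\in\Sigma_{c,A}\}.$$

**Definition 2.** A language $K$ is *admissible* if it is prefix-closed, $K_1\subseteq K\subseteq K_3$, and $K\Sigma_{uc}\cap O\subseteq K$. It *exposes* a set $Z$ of pairs if $R(ye)\subseteq Z$ for some $y\in K$ and some event $e$ with $ye\in T$. A *solution* is an admissible $K$ that exposes $R(we)$ whenever $w\in K$ and $we\in D$.

**Lemma 2.** *Assume (NS).*

1. *For either goal, if $K$ is in range and resilient, then $K\cap K_3$ is admissible and resilient.*
2. *An attacker $Z$ is covert against an admissible $K$ iff $K$ does not expose $Z$.*
3. *An admissible $K$ is resilient for the damage-reachable goal iff it is a solution.*

*Proof.* (1) The language $K\cap K_3$ is prefix-closed and contains $K_1$. It is admissible because uncontrollable events are not attackable. Let $Z$ be covert against $K\cap K_3$. Suppose that $Z$ generates against $K$ a string with observation in $K-K_3$, and take a shortest one. It ends in an attackable event, and it is harmless because $K\subseteq K_2$. Against $K\cap K_3$ it is generated and detected, which contradicts covertness. So $Z$ generates the same undetected strings against both supervisors, and by Lemma 1 the same detected strings. If $Z$ is successful against $K\cap K_3$, it is therefore successful against $K$.

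(2) A word ending in an attackable event is in $K$ iff it is in $K_1$. By Lemma 1, the observations of the generated harmless detected strings are thus the words $ye\in T$ with $y\in K$ and $R(ye)\subseteq Z$.

(3) Generated undetected strings are harmless, and $D\cap K_2=\varnothing$. So $Z$ generates a damaging string iff $R(we)\subseteq Z$ for some $w\in K$ with $we\in D$. If $K$ is a solution, every such $Z$ is exposed. Conversely, if some such $R(we)$ is not exposed, then the finite set $Z=R(we)$ is a successful attacker. ∎

Theorem 1 follows from Lemma 2 and the next proposition. We state it for arbitrary regular data, since it is used again in Section 4.2.

**Proposition 1.** *Let $O,K_1,K_3\subseteq\Sigma_o^*$ and $D,T\subseteq\Sigma_o^*\Sigma_{c,A}$ be regular, with $K_1$ nonempty and prefix-closed. If there is a solution, then there is a regular solution. The existence of a solution is decidable, and a regular one can be computed when it exists.*

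*Proof.* **Step 1: types.** Take one complete deterministic automaton that recognizes each of the five languages by a suitable set of states. Let $\beta(w)$ be its state after $w$.

Let $w^\circ$ be the longest prefix of $w$ that ends in a public event, or $\epsilon$ if there is none. Let $\mathrm{cur}(w)$ be the set of attackable events that occur in $w$ after $w^\circ$. Then
$$R(w)=R(w^\circ)\ \cup\ \big(\{P_A(w)\}\times\mathrm{cur}(w)\big),\tag{1}$$
and the first components of the pairs in $R(w^\circ)$ are proper prefixes of $P_A(w)$. The *depth* of $w$ is $|P_A(w)|$, and its *type* is
$$\tau(w)=\big(P_A(w),\,R(w^\circ),\,\mathrm{cur}(w),\,\beta(w)\big).$$
There are finitely many types of each depth, and $\tau(w\sigma)$ is computable from $\tau(w)$ and $\sigma$. Write $y\sqsubseteq w$ if $P_A(y)=P_A(w)$ and $R(y^\circ)\subseteq R(w^\circ)$.

**Step 2: a well-quasi-order.** Fix a solution $K$. For $w\in K$, let $\varphi(w)=1$ if $K$ exposes $R(w^\circ)$, and let $\varphi(w)=0$ otherwise. Put
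$$\lambda(w)=(\mathrm{cur}(w),\beta(w),\varphi(w)).$$
This takes finitely many values.

For a view $u$ and a finite set $Z$ of pairs, define a finite tree $\mathrm{Tr}(u,Z)$ as follows. Its root has the label
$$\{\lambda(y)\mid y\in K,\ P_A(y)=u,\ R(y^\circ)=Z\},$$
and its immediate subtrees are the trees $\mathrm{Tr}(u,Z')$ with $Z'\subsetneq Z$. Put $\mathrm{Tr}(w)=\mathrm{Tr}(P_A(w),R(w^\circ))$.

For $w,w'\in K$, write $w'\preceq w$ if $\lambda(w')=\lambda(w)$ and $\mathrm{Tr}(w')\preceq\mathrm{Tr}(w)$. This relation depends only on types, and it is a well-quasi-order by Kruskal's theorem. It has the following property.

> (∗) If $w'\preceq w$, $y'\in K$ and $y'\sqsubseteq w'$, then $y'\preceq y$ for some $y\in K$ with $y\sqsubseteq w$.

Indeed, $\mathrm{Tr}(y')$ is the subtree of $\mathrm{Tr}(w')$ at some node, and the label of that node contains $\lambda(y')$. Its image in $\mathrm{Tr}(w)$ has the same label and is the root of some $\mathrm{Tr}(P_A(w),Z)$ with $Z\subseteq R(w^\circ)$. So there is $y\in K$ with $P_A(y)=P_A(w)$, $R(y^\circ)=Z$ and $\lambda(y)=\lambda(y')$. Restricting the map gives $\mathrm{Tr}(y')\preceq\mathrm{Tr}(y)$.

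Since $\preceq$ is a well-quasi-order, there is an $n$ such that every $w\in K$ is above some word of $K$ of depth less than $n$.

**Step 3: a finite automaton.** Define a nondeterministic automaton whose states are the types of the words of $K$ of depth at most $n$. Its initial state is $\tau(\epsilon)$, and all states accept. For words of $K$ of depth at most $n$, it has

- a transition from $\tau(v)$ to $\tau(v\sigma)$ labelled $\sigma$;
- a silent *jump* from $\tau(v)$ to $\tau(v')$ whenever $v'\preceq v$.

Let $K'$ be its language. For $v\in K$, write $x\Rightarrow v$ if some run on $x$ ends in $\tau(v)$. By induction on the run,
$$x\Rightarrow v\quad\text{implies}\quad\beta(x)=\beta(v)\ \text{ and }\ \mathrm{cur}(x)=\mathrm{cur}(v).\tag{2}$$

The language $K'$ is prefix-closed, and $K'\subseteq K_3$ by (2). Let $x\in K'$. After a jump we have $x\Rightarrow v$ with $v$ of depth less than $n$. Suppose that $x\sigma\in K_1$, or that $\sigma$ is uncontrollable and $x\sigma\in O$. By (2) the same holds for $v\sigma$. Hence $v\sigma\in K$ and $x\sigma\in K'$. This proves that $K'$ is admissible.

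**Step 4: $K'$ is a solution.** Say that $x$ *matches* $v$ if $x\Rightarrow v$, $\varphi(v)=0$, and for every $y\in K$ with $y\sqsubseteq v$ there is $z\sqsubseteq x$ with $z\Rightarrow y$. This depends on $v$ only through $\tau(v)$.

*Claim A. If $x$ matches $v$, $\sigma\in\Sigma_o$, and $K$ exposes $R(v\sigma)$, then $K'$ exposes $R(x\sigma)$.*

Take $y\in K$ and $ye\in T$ with $R(ye)\subseteq R(v\sigma)$. Since $(P_A(y),e)\in R(v\sigma)$, the view $P_A(y)$ is a prefix of $P_A(v)$. If it were a proper prefix, we would have $R(ye)\subseteq R(v^\circ)$, contrary to $\varphi(v)=0$. So the views are equal, and (1) gives
$$y\sqsubseteq v,\qquad \mathrm{cur}(y)\cup\{e\}\subseteq\mathrm{cur}(v)\cup\{\sigma\}.$$
Choose $z\sqsubseteq x$ with $z\Rightarrow y$. Then $z\in K'$. By (1) and (2), we have $ze\in T$ and $R(ze)\subseteq R(x\sigma)$. This proves Claim A.

*Claim B. If $x\Rightarrow v$, then $K'$ exposes $R(x^\circ)$ or $x$ matches $v$.*

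We use induction on the run. Initially $\epsilon$ matches $\epsilon$: the empty set is never exposed, and we can take $z=y$. Once $R(x^\circ)$ is exposed, this remains true for all extensions of $x$. So suppose that $x$ matches $v$, and consider the next step of the run.

- *A transition on a hidden event $\sigma$.* The views and the prefixes $x^\circ$ and $v^\circ$ do not change. So $x\sigma$ matches $v\sigma$.
- *A jump to $\tau(v')$.* We have $\varphi(v')=\varphi(v)=0$. Given $y'\in K$ with $y'\sqsubseteq v'$, choose $y\sqsubseteq v$ by (∗), and then $z\sqsubseteq x$ with $z\Rightarrow y$. A jump gives $z\Rightarrow y'$. So $x$ matches $v'$.
- *A transition on a public event $\sigma$.* If $\varphi(v\sigma)=1$, Claim A shows that $K'$ exposes $R(x\sigma)=R((x\sigma)^\circ)$. Otherwise, let $y\in K$ with $y\sqsubseteq v\sigma$. Then $y=y_0\sigma h$, where $h$ consists of hidden events, $y_0\sqsubseteq v$, and $\mathrm{cur}(y_0)\subseteq\mathrm{cur}(v)$. Choose $z_0\sqsubseteq x$ with $z_0\Rightarrow y_0$. Since $y$ has depth at most $n$, we get $z_0\sigma h\Rightarrow y$. By (1) and (2), $z_0\sigma h\sqsubseteq x\sigma$. So $x\sigma$ matches $v\sigma$.

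This proves Claim B.

Now let $x\in K'$ and $xe\in D$, and choose $v$ with $x\Rightarrow v$. Then $ve\in D$, so $K$ exposes $R(ve)$. By the two claims, $K'$ exposes $R(xe)$. Thus $K'$ is a regular solution.

**Step 5: recognizing positive instances.** We show that one can test whether a given regular $K$ is a solution. Admissibility is clearly decidable. Let a sequence $A_0\sigma_1A_1\cdots\sigma_kA_k$, with $\sigma_i$ public and $A_i\subseteq\Sigma_{c,A}$, code the set $\bigcup_i\{\sigma_1\cdots\sigma_i\}\times A_i$. Every set $R(we)$ has a code.

For regular $W\subseteq\Sigma_o^*\Sigma_{c,A}$, let $C(W)$ be the set of codes of sets that contain $R(w)$ for some $w\in W$. This language is effectively regular. An automaton guesses $w$, checks each attackable event against the current $A_i$, and advances in the code at each non-final public event of $w$. The exposure condition is equivalent to
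$$C(K\Sigma_{c,A}\cap D)\subseteq C(K\Sigma_{c,A}\cap T),$$
which is decidable. By Step 4, enumerating the regular languages finds a solution whenever one exists.

**Step 6: recognizing negative instances.** For a set $\Theta$ of types, let $K_\Theta$ be the set of words all of whose prefixes have types in $\Theta$. If $K$ is a solution, then so is $K_{\tau(K)}$, because it contains $K$ and has the same set of types.

Call $\Theta$ *$k$-good* if the following hold for all words $w$ of depth at most $k$:

- $w\in K_1$ implies $w\in K_\Theta$;
- $w\in K_\Theta$ implies that $w\in K_3$, that $w\Sigma_{uc}\cap O\subseteq K_\Theta$, and that $K_\Theta$ exposes $R(we)$ whenever $we\in D$.

A word $y$ that witnesses the exposure of $R(we)$ has depth at most that of $w$. Hence being $k$-good depends only on the types in $\Theta$ of depth at most $k+1$, and it can be checked in the finite graph of those types.

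If $k$-good sets exist for all $k$, König's lemma gives one set $\Theta$ that is $k$-good for all $k$, and then $K_\Theta$ is a solution. So there is no solution iff, for some $k$, there is no $k$-good set. Running the search for such a $k$ in parallel with Step 5 decides the problem. ∎

### 4.2 The Damage-nonblocking Goal Under (NS) and (NA)

For this goal, the supervisor can also defeat an attacker by forcing it to permit a string from which damage is unreachable. We apply Proposition 1 repeatedly to find such strings.

**Theorem 2.** *Assume (NS) and (NA). Against non-eavesdropping attackers with the damage-nonblocking goal, Problem 1 is decidable.*

*Proof.* By Lemma 2 we may restrict attention to admissible languages. If there is none, the answer is negative. Otherwise there is a largest one, $K^\uparrow$, which is regular and computable by the usual supremal construction [13]. Refine $\beta$ so that it also recognizes $K^\uparrow$.

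**Gates.** A *gate* is a view that is empty or ends in an attackable event. The *last gate* of a view is its longest prefix that is a gate. An attacker *opens* a view if it enables each attackable event of that view at the preceding prefix. A gate $ve$ is *trapped* by $K$ if $ye\in T$ for some $y\in K$ with view $v$.

By (NA), a string of the unattacked closed loop is generated iff its view is open. By Lemma 2, an attacker is covert iff it opens no trapped gate.

Admissible languages can be glued along gates. Choose an admissible $K^u$ for each gate $u$, and keep a word $w$ iff $w\in K^u$, where $u$ is the last gate of $P_A(w)$. The result is admissible. Uncontrollable events do not change the last gate, and the prefixes of a kept word that have an earlier last gate lie in $K_1$.

Let $B$ be a set of gates, let $K$ be admissible, and let $s\in L(G)$ with $P(s)\in K$. Say that $K$ *confines $s$ relative to $B$* if the following holds. Whenever $s'e\in L(G)$ is damaging, $e$ is attackable, $s$ is a prefix of $s'$, and $P(s')\in K$, some prefix of $P_A(s'e)$ longer than $P_A(s)$ is a gate that is in $B$ or is trapped by $K$.

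Put $B_0=\varnothing$. Let $B_{i+1}$ be the set of last gates of the views of those strings that some admissible language confines relative to $B_i$. This sequence is increasing.

**Computing the sets $B_i$.** For $w\in K^\uparrow$, let
$$F(w)=\{\beta(y)\mid y\in K^\uparrow,\ P_A(y)=P_A(w),\ w\text{ is not a prefix of }y\}.$$
The set $F(w\sigma)$ is computable from $F(w)$, $\beta(w)$ and $\sigma$. The contribution of the words that extend $w$ is determined by $\beta(w)$, and that of the other words by $F(w)$.

The *signature* of a string $s\in L(G)$ with $w=P(s)\in K^\uparrow$ consists of the states of $G$ and $H$ after $s$, together with $\beta(w)$ and $F(w)$. The *class* $[v]$ of a view $v$ is the set of signatures of such strings with view $v$. Both signatures and classes are computed by deterministic finite automata.

We show by induction that membership of a gate in $B_i$ is a computable function of its class. Let $s$ have observation $w$ and view $v$. If $K$ confines $s$ relative to $B_i$, then so does the admissible language
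$$K[w,J]=(K^\uparrow-w\Sigma_o^*)\cup wJ,\qquad J=\{z\mid wz\in K\},$$
because it contains $K$ and has the same extensions of $w$.

Whether $K[w,J]$ is admissible and confines $s$ depends only on $J$, the signature of $s$, and $[v]$:

- admissibility is determined by $J$ and $\beta(w)$;
- the damaging continuations are determined by $J$ and the states of $G$ and $H$;
- the trapped gates beyond $v$ are determined by $J$, $\beta(w)$ and $F(w)$;
- the gates of $B_i$ beyond $v$ are determined by $[v]$.

For each realizable pair of a signature and a class, choose one string $s$. The existence of a language that confines $s$ is an instance of Proposition 1. Add the prefixes of $w$ to $K_1$. Let $D$ consist of the observations of those damaging strings $s'e\in L'$, with $s$ a prefix of $s'$, whose views have no prefix in $B_i$ longer than $v$. Restrict $T$ to words whose views properly extend $v$. This instance expresses confinement because, under (NA), $R(ye')\subseteq R(xe)$ holds for attackable $e,e'$ iff $P_A(ye')$ is a prefix of $P_A(xe)$.

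So we can decide which pairs allow confinement, and for each of them $J$ can be chosen regular. A gate $u$ is in $B_{i+1}$ iff there are a view $v'$ without attackable events and a signature $\kappa\in[uv']$ such that $(\kappa,[uv'])$ allows confinement. This is a computable condition on $[u]$.

It follows that the sequence stabilizes at a computable regular set $B_\infty$. We claim that the answer to Problem 1 is positive iff $\epsilon\in B_\infty$.

**Suppose that $\epsilon\notin B_\infty$.** Let $K$ be regular and admissible. Consider the attacker that enables $e$ at $v$ iff $ve$ is neither trapped nor in $B_\infty$. It is finite-state and covert. Let $s$ be a generated undetected string. The last gate of its view is not in $B_\infty$, so $K$ does not confine $s$ relative to $B_\infty$. Hence $s$ has a generated damaging extension, and the attacker is successful.

**Suppose that $\epsilon\in B_\infty$.** Say that a word lies *above* a set $U$ of gates if its view has a prefix in $U$. We prove the following by induction on $i$.

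> For every regular prefix-free $U\subseteq B_i$ there is a regular admissible $K$ with this property: against any admissible language that agrees with $K$ above $U$, no successful attacker opens a gate of $U$.

Every attacker opens $\epsilon$, so the case $U=\{\epsilon\}$ gives a resilient supervisor.

For $i=0$, take $K^\uparrow$. Now let $U\subseteq B_{i+1}$. For each class of gates in $U$, fix $v'$, $\kappa$ and a regular $J$ as above. By the cross-section theorem, applied to each class, there is a regular set consisting of exactly one string $s_u$ with view $uv'$ and signature $\kappa$ for each $u\in U$.

Let $K^1$ agree with $K[P(s_u),J]$ above each $u\in U$, and with $K^\uparrow$ elsewhere. It is regular and admissible. Let $U'$ consist of the prefix-minimal elements among the gates of $B_i$ that properly extend a gate of $U$. The induction hypothesis gives a language $K^0$ for $U'$. Let $K$ agree with $K^0$ above $U'$ and with $K^1$ elsewhere.

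Take an admissible language that agrees with $K$ above $U$, and suppose that a successful attacker opens $u\in U$. It opens no gate of $U'$, and hence no gate of $B_i$ that properly extends $u$. On the open views that extend $u$, the supervisor therefore agrees with $K[P(s_u),J]$. So $s_u$ is generated, and it has a generated damaging extension. By confinement, the attacker opens a gate beyond $u$ that is in $B_i$ or is trapped. Both cases are impossible. ∎

### 4.3 One Unobservable Controllable Event

We now show that (NS) cannot be dropped from Theorems 1 and 2.

**Theorem 3.** *Against non-eavesdropping attackers, Problem 1 is undecidable for each of the two goals. This holds for a fixed alphabet with (NA), $|\Sigma_{uo}|=1$ and $L(G_1)=\{\epsilon\}$.*

Let $\mathcal M$ be a deterministic two-counter machine with initial state $q_{\rm in}$. Each state carries an increment, a test with decrement, or the halt instruction. We simulate $\mathcal M$ with tokens in four places: a budget $\mathsf B$, counters $\mathsf C_1$ and $\mathsf C_2$, and waste $\mathsf W$.

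For each state $q$ and bit $b$ there is a *move* $m=(q,b)$. It has a source place, a target place, and a partial map $\rho_m$ on places.

| Instruction at $q$ | $\mathrm{src}(m)$ | $\mathrm{tgt}(m)$ | $\rho_m$ |
|---|---|---|---|
| increment counter $i$, either $b$ | $\mathsf B$ | $\mathsf C_i$ | identity |
| test counter $i$, $b=1$ (decrement branch) | $\mathsf C_i$ | $\mathsf W$ | identity |
| test counter $i$, $b=0$ (zero branch) | $\mathsf B$ | $\mathsf W$ | identity, but undefined on $\mathsf C_i$ |
| halt, either $b$ (a *restart*) | $\mathsf B$ | $\mathsf B$ | constant $\mathsf B$ |

The next state $m^+$ is given by the instruction and the branch. For a restart it is $q_{\rm in}$.

For $\nu\in\mathbb N^4$ with $\nu(\mathrm{src}(m))\ge1$, define $m(\nu)$ as follows. Remove one token from the source. Move all remaining tokens along $\rho_m$, discarding those on which it is undefined. Then add one token to the target. A *lossy run* is a sequence of pairs $(q,\nu)$ in which each pair is followed by some $(m^+,\nu')$, where $m$ is a move at $q$ and $\nu'\le m(\nu)$.

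The following argument is in the style of [10].

**Lemma 3.** *If there is an infinite lossy run from some pair, then $\mathcal M$ halts.*

*Proof.* The total number of tokens never increases, so it is eventually constant. From then on $\nu'=m(\nu)$ at each step, and a zero branch is taken only if the tested place is empty. Every move other than a restart decreases $2\nu(\mathsf B)+\nu(\mathsf C_1)+\nu(\mathsf C_2)$, so restarts occur infinitely often. Between two consecutive restarts in this final part, the run is an exact halting computation from $q_{\rm in}$ with zero counters. ∎

*Proof of Theorem 3.* The public events are $a_0,a_1,t,e,d$. The hidden events are $\ell,r,g,k_0,k_1$. The event $c$ is unobservable. The controllable events are $e,d,k_0,k_1,c$, and $e$ and $d$ are attackable.

The plant has initial state $\mathit{init}$ and two dead states, $\mathit{dmg}$ and $\mathit{err}$. It has three parts, with the following transitions for every move $m=(q,b)$.

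*Leader:*
$$\mathit{init}\xrightarrow{\ell}L_{q_{\rm in}},\qquad L_q\xrightarrow{k_b}L'_m\xrightarrow{a_b}L_m\xrightarrow{t}L_{m^+},$$
$$L_q\xrightarrow{e}\mathit{dmg},\qquad L_m\xrightarrow{e}\mathit{dmg},\qquad L'_m\xrightarrow{e}\mathit{err}.$$

*Generator:*
$$\mathit{init}\xrightarrow{g}N_{q_{\rm in}},\qquad N_q\xrightarrow{a_b}N_m\xrightarrow{t}N_{m^+},\qquad N_m\xrightarrow{g}N'_m\xrightarrow{t}(\mathrm{tgt}(m),m^+).$$

*Tokens*, for every place $p$:
$$\mathit{init}\xrightarrow{r}\mathit{pump}\xrightarrow{r}\mathit{pump}\xrightarrow{g}(\mathsf B,q_{\rm in}),$$
$$(p,q)\xrightarrow{a_b}(p,m)\xrightarrow{k_0}(p,m)'\xrightarrow{t}(\rho_m(p),m^+),$$
$$(\mathrm{src}(m),m)\xrightarrow{c}\mathit{trap},\qquad \mathit{trap}\xrightarrow{e}\mathit{err},\qquad \mathit{trap}\xrightarrow{k_0}\mathit{err}.$$
The $t$-transition from $(p,m)'$ is omitted if $\rho_m(p)$ is undefined.

For the damage-nonblocking goal only, $d$ leads to $\mathit{dmg}$ from every state except $\mathit{init}$, the leader states and the two dead states.

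The damaging strings are those that reach $\mathit{dmg}$. The language $L(G_2)$ consists of the strings of $L(G)$ that reach neither $\mathit{dmg}$ nor $\mathit{err}$, and $L(G_1)=\{\epsilon\}$.

Since $c$ is unobservable, a supervisor in range cannot enable both $c$ and $k_0$ at $(\mathrm{src}(m),m)$. A token can therefore serve as a decoy or survive the move, but not both.

Let $S$ be in range. No string of $L(S\Vert G)$ contains an attackable event, so all these strings are generated under every attacker. Call a view *guarded* if some string of $L(S\Vert G)$ with that view ends in $\mathit{trap}$ or in a state $L'_m$. An attacker is covert iff it disables $e$ at every guarded view. We show that a resilient supervisor in range exists iff $\mathcal M$ halts.

**Suppose that $\mathcal M$ halts.** Its computation followed by a restart is a cycle $m_1,\dots,m_n$ of moves. Execute this cycle without loss, starting from $n$ tokens in $\mathsf B$ named $1,\dots,n$. Let $j_i$ be the name of the token removed by $m_i$, and give the same name to the token that $m_i$ adds. At the end all names are back in $\mathsf B$, so the schedule can be repeated forever.

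While the view follows this periodic sequence of moves, the supervisor stores the position $i$ in the cycle. On token strings it also stores a name. The string $r^jg$ gets the name $j$ if $j\le n$, and a string that passes through the state $N'_{m_i}$ at position $i$ gets the name $j_i$.

At a state $L_q$, the supervisor enables the event $k_b$ with $m_i=(q,b)$. At a state $(p,m_i)$, it enables $c$ if the stored name is $j_i$, and $k_0$ if it is another name. In all other situations it disables every controllable event. This supervisor is finite-state and in range.

By induction on the number of moves, every name is carried by a string in the place prescribed by the schedule. So every leader string that ends in a state $L_q$ or $L_m$ has a guarded view. No covert attacker can then extend $\ell$ to a damaging string. This excludes success for the damage-nonblocking goal. In the plant without $d$-transitions, it excludes all covert damage.

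**Suppose that $\mathcal M$ does not halt.** Let $S$ be a finite-state supervisor in range. Consider the attacker that always enables $d$ and enables $e$ exactly at the unguarded views. It is finite-state and covert. To prove it successful for the goal under consideration, it suffices to show that every leader string of $L(S\Vert G)$ has a generated damaging extension.

Assume that some leader string has none. Then all its extensions in $L(S\Vert G)$ that end in a state $L_q$ or $L_m$ have guarded views. Extend it by uncontrollable events to a state $L_q$, and let $u$ be the view. Let $\nu_u(p)$ be the number of *states of $S$* reached by strings of $L(S\Vert G)$ that have view $u$ and end in $(p,q)$. These numbers are finite.

Only one string with view $u$ ends in $L_q$. Since $u$ is guarded, $S$ enables some $k_b$ after this string. Put $m=(q,b)$ and extend the string by $k_ba_b$. The view $ua_b$ is also guarded. So from one of the supervisor states counted by $\nu_u(\mathrm{src}(m))$, the event $a_b$ leads to a command that enables $c$ and therefore disables $k_0$.

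Consider the strings with view $ua_bt$ that end in a state $(p',m^+)$. Exactly one of them has just left the generator. Each of the others has the form $s\,a_bk_0t$, where $s$ has view $u$ and ends in some $(p,q)$ with $\rho_m(p)=p'$. The state of $S$ after $s$ determines whether this extension is allowed and which state of $S$ it reaches. Hence
$$\nu_{ua_bt}\le m(\nu_u).$$
Extend the leader string by $t$ and repeat the argument. This gives an infinite lossy run, contrary to Lemma 3. ∎

**Remark 1.** These instances always have a resilient supervisor with unbounded memory. If $\mathcal M$ does not halt, give each string $r^jg$ the name $j$ and follow the infinite computation. Thus the finite-memory statement of Theorem 1 also fails without (NS).

### 4.4 Attackable Events Hidden from the Attacker

The next construction completes the table in Section 1. It also gives undecidability that does not depend on the finite-state requirement.

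**Theorem 4.** *Against non-eavesdropping attackers that need not satisfy (NA), Problem 1 is undecidable over a fixed alphabet in each of these cases:*

1. *the damage-nonblocking goal, with $\Sigma_o=\Sigma$;*
2. *the damage-reachable goal, with $|\Sigma_{uo}|=1$.*

*Both statements remain true if supervisors may have unbounded memory.*

For $x\in\{a_0,a_1,\circ\}^*$ and $p\in\{a_0,a_1\}^*$, write $x\le p$ if $x$ is obtained from $p$ by replacing some letters with $\circ$. A *clause system* consists of a regular set $V\subseteq\{a_0,a_1,\circ\}^*$ of *variables* and disjoint regular sets $\Phi_0,\Phi_1\subseteq\{a_0,a_1\}^*$ of *clauses*, all nonempty. An assignment $f:V\to\{0,1\}$ *satisfies* a clause $p\in\Phi_b$ if $f(x)=b$ for some variable $x\le p$. It is *regular* if $f^{-1}(1)$ is regular.

**Lemma 4.** *From a deterministic Turing machine one can compute a clause system with the following properties. If the machine accepts the blank tape, some regular assignment satisfies all clauses. If it rejects, no assignment does.*

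*Proof.* We first use a larger alphabet. Assume that the tape is one-way infinite, that the head moves at every step, and that the initial state is not halting. Write configurations as words in the usual way, allowing trailing blanks. Let $C\vdash C'$ be the one-step relation between configurations of equal length. For words of equal length, let $C\otimes C'=C_1C'_1C_2C'_2\cdots$ be their interleaving.

The variables are
$$\mathrm{odd}(C)=C\otimes\circ^{|C|}\quad\text{and}\quad\mathrm{even}(C)=\circ^{|C|}\otimes C$$
for all configurations $C$. With a fresh letter $\star$, put
$$\Phi_1=\{C\otimes C\mid C\text{ a configuration}\}\cup\{C\otimes\star^{|C|}\mid C\text{ initial}\},$$
$$\Phi_0=\{C\otimes C'\mid C\vdash C'\}\cup\{C\otimes\star^{|C|}\mid C\text{ rejecting}\}.$$
These sets are regular and disjoint. The variables below $C\otimes C'$ are $\mathrm{odd}(C)$ and $\mathrm{even}(C')$. The only variable below $C\otimes\star^{|C|}$ is $\mathrm{odd}(C)$.

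Let $f$ satisfy all clauses, and let $I=\{C\mid f(\mathrm{odd}(C))=1\}$. This set contains all initial configurations and no rejecting one. If $C\in I$ and $C\vdash C'$, then $f(\mathrm{even}(C'))=0$, and so $C'\in I$. Hence the machine does not reject.

If the machine accepts, let $I$ consist of the configurations of its computation, up to trailing blanks. This set is regular and closed under $\vdash$. Put $f(\mathrm{odd}(C))=1$ iff $C\in I$, and $f(\mathrm{even}(C))=1$ iff $C\notin I$. This regular assignment satisfies all clauses.

Finally, replace the letters by distinct blocks in $\{a_0,a_1\}^k$ for a suitable $k$, and replace $\circ$ by $\circ^k$. This preserves regularity and the relation $\le$ between variables and clauses. ∎

By Lemma 4 and the inseparability result in Section 2, undecidability follows from any effective construction of instances with these two properties.

- **(A)** A regular satisfying assignment yields a finite-state resilient supervisor in range.
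- **(B)** A resilient supervisor in range, of any memory, yields a satisfying assignment.

All our constructions share a common part, the *trunk*. For $x=x_1\cdots x_n$, let $\hat x=x_1t\cdots x_nt\#$. Let $L_0$ be the prefix closure of
$$\{\ell\hat p\mid p\in\Phi_0\cup\Phi_1\}\ \cup\ \{r\hat x\mid x\in V\}.$$
The trunk is an automaton for $L_0$ whose $\ell$-part and $r$-part are disjoint. Exactly the strings $\ell\hat p$ with $p\in\Phi_b$ lead to a state $\mathit{cl}_b$, and exactly the strings $r\hat x$ lead to a state $\mathit{var}$.

The events $a_0,a_1,\#$ are attackable, and $\ell,r,\circ,t$ are uncontrollable. All seven are observable to the supervisor, and $\Sigma_{o,A}=\{t,\#\}$.

Each plant extends the trunk and has dead states $\mathit{dmg}$ and $\mathit{err}$. Damage and $L(G_2)$ are defined from these states as in Theorem 3. We always have $L_0\subseteq L(G_1)$, so a supervisor in range permits the whole trunk. We use two observations.

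**(F1)** Let $x\le p$ be a variable and a clause. Suppose that prefixes of equal length of $\ell\hat p$ and $r\hat x$ have the same view, which is automatic without eavesdropping. Each attackable event of $r\hat x$ occurs at the same position in $\ell\hat p$. So an attacker that generates $\ell\hat p$ also generates $r\hat x$, and it takes the same decision after both.

**(F2)** An attacker can *spell* a clause $p$ as follows. It always enables the event $d$, if that event is present. Apart from $d$, before seeing $\#$ it enables only $p_{i+1}$ after $i<|p|$ occurrences of $t$, only $\#$ after $|p|$ occurrences, and nothing after more. The generated strings in the $\ell$-part of the trunk are then the prefixes of $\ell\hat p$. A string $r\hat x$ is generated only if $x\le p$.

*Proof of Theorem 4.* In both cases let $L(G_1)=L_0$. For a supervisor $S$ in range, define $f_S(x)=1$ iff $S$ enables the event $c$ after $r\hat x$. The supervisors constructed for (A) always enable the trunk events, and they disable the other controllable events except where stated.

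(1) Add attackable events $e_0,e_1,d$ and a controllable event $c$ that is not attackable. All four are observable. For $b\in\{0,1\}$, add
$$\mathit{cl}_b\xrightarrow{e_b}\mathit{err},\qquad \mathit{cl}_b\xrightarrow{e_{1-b}}\mathit{dmg},\qquad \mathit{var}\xrightarrow{e_0}\mathit{dmg},\qquad \mathit{var}\xrightarrow{c}\mathit{var}'\xrightarrow{e_1}\mathit{dmg}.$$
Let $d$ lead to $\mathit{dmg}$ from every state of the $r$-part of the trunk except $\mathit{var}$.

For (A), enable $c$ after $r\hat x$ iff $f(x)=1$. A successful attacker must extend $\ell$ to damage, so it generates some $\ell\hat p$ with $p\in\Phi_b$. Being covert, it disables $e_b$ there. Choose $x\le p$ with $f(x)=b$. By (F1), the string $r\hat x$ is generated and $e_b$ is disabled at its view. If $b=0$, then $r\hat x$ is a harmless deadlock. If $b=1$, then $r\hat xc$ is one. So the attacker is not successful.

For (B), suppose that $f_S$ violates $p\in\Phi_b$. Let the attacker spell $p$ and enable $e_{1-b}$, but not $e_b$, after $\#$. It is covert, and it generates the damaging string $\ell\hat pe_{1-b}$. Strings in the $r$-part can use $d$ before $\#$. Every generated $r\hat x$ has $f_S(x)=1-b$. If $b=1$, its only continuation is $e_0$. If $b=0$, it continues with $ce_1$. Both continuations are damaging, so the attacker is successful.

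(2) Add observable attackable events $e_0,e_1$, and controllable events $c,k$ that are not attackable. Only $c$ is unobservable. For $b\in\{0,1\}$, add
$$\mathit{cl}_b\xrightarrow{e_b}\mathit{dmg},\qquad \mathit{var}\xrightarrow{k}\mathit{var}_0,\qquad \mathit{var}\xrightarrow{c}\mathit{var}_1\xrightarrow{k}\mathit{err},\qquad \mathit{var}_b\xrightarrow{e_b}\mathit{err}.$$

For (A), after $r\hat x$ enable $c$ if $f(x)=1$ and $k$ if $f(x)=0$. Suppose that an attacker generates a damaging string $\ell\hat pe_b$. Choose $x\le p$ with $f(x)=b$. By (F1), the state $\mathit{var}_b$ is reached with the same view as $\ell\hat p$. There $e_b$ causes detection without damage, so the attacker is not covert.

For (B), note that a supervisor in range cannot enable both $c$ and $k$ at $\mathit{var}$. If $f_S$ violates $p\in\Phi_b$, then no string $r\hat x$ with $x\le p$ can continue to $\mathit{var}_b$. The attacker that spells $p$ and then enables only $e_b$ is successful. ∎

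## 5 Synthesis Against Eavesdropping Actuator Attackers

Against an eavesdropping attacker, a decoy is useful only if the supervisor issues the same commands along it as along the string it protects. The supervisor can therefore encode an assignment in its commands without changing the closed-loop language.

**Theorem 5.** *Against eavesdropping attackers that need not satisfy (NA), Problem 1 is undecidable for each of the two goals. This holds for a fixed alphabet with $\Sigma_o=\Sigma$ and $\Sigma_{c,A}=\Sigma_c$, and with $L(G_1)=L(G_2)=L(S_0\Vert G)$ for a given supervisor $S_0$. It remains true if supervisors may have unbounded memory.*

*Proof.* Extend the trunk by observable attackable events $c,e,d$, a dead state $\mathit{ok}$, and the transitions
$$\mathit{cl}_1\xrightarrow{c}\mathit{ok},\qquad \mathit{cl}_0\xrightarrow{c}\mathit{err},\qquad \mathit{cl}_0\xrightarrow{e}\mathit{dmg},\qquad \mathit{cl}_1\xrightarrow{e}\mathit{dmg},\qquad \mathit{var}\xrightarrow{e}\mathit{err}.$$
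For the damage-nonblocking goal only, let $d$ lead to $\mathit{dmg}$ from every state of the $r$-part of the trunk, including $\mathit{var}$. Put
$$L(G_1)=L(G_2)=L_0\cup\{\ell\hat pc\mid p\in\Phi_1\}.$$
A supervisor in range enables $c$ after $\ell\hat p$ iff $p\in\Phi_1$. It is free to enable or disable $c$ after $r\hat x$, since $c$ cannot occur there.

For an assignment $f$, define a supervisor $S_f$ as follows. It always enables the trunk events and never enables $e$ or $d$. It enables $c$ exactly after the strings $\ell\hat p$ with $p\in\Phi_1$ and the strings $r\hat x$ with $f(x)=1$. This supervisor is in range, and it is finite-state if $f$ is regular. The constant assignment $0$ gives $S_0$.

For (A), let $f$ be a regular satisfying assignment. Suppose that an attacker against $S_f$ generates $\ell\hat pe$ with $p\in\Phi_b$. Choose $x\le p$ with $f(x)=b$. The supervisor issues the same commands along $\ell\hat p$ and $r\hat x$. By (F1), the attacker generates $r\hat xe$, which is detected and harmless. So no covert attacker extends $\ell$ to damage. This excludes success for the damage-nonblocking goal. In the plant without $d$-transitions, it excludes success for the damage-reachable goal.

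For (B), let $S$ be in range, and define $f_S$ as in the proof of Theorem 4. Suppose that $f_S$ violates $p\in\Phi_b$. Let the attacker spell $p$ and never enable $c$. After $\#$, it reads the new command. If $b=1$, it enables $e$ iff the command contains $c$. If $b=0$, it enables $e$ iff the command does not contain $c$.

This attacker enables $e$ after $\ell\hat p$ and disables it after every generated $r\hat x$. It is therefore covert and reaches damage. When the $d$-transitions are present, every generated string extends to a generated damaging string. ∎

**Remark 2.** In [3], a command is transmitted only when it differs from the previous one. Theorem 5 also holds for that protocol. Equal command sequences still give equal views, and the attacker in (B) needs only the current command. So both the obfuscation problem and the resilient synthesis problem formulated in [3] are undecidable for covert attackers.

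**Corollary 1.** *For each of the four attacker classes, without normality assumptions, no computable function of the instance bounds the number of states of a smallest resilient supervisor in range, when one exists.*

*Proof.* The resilience of a given finite-state supervisor is decidable, by the reductions of [1] and partial-observation supervisor synthesis [18]. A computable bound would make Problem 1 decidable by exhaustive search, contrary to Theorems 3 and 5. ∎

## 6 Discussions and Conclusions

We have shown that resilient supervisor synthesis is undecidable for every attacker class of [1], although the resilience of a given supervisor is decidable. Against non-eavesdropping attackers, (NS) restores decidability for the damage-reachable goal, and (NS) together with (NA) restores it for the damage-nonblocking goal. Supervisor normality is suggested in [1] because it reduces the attack surface. Theorems 1 and 3 give an algorithmic reason for the same choice. Two matters lie outside our results.

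**Complexity**: The procedure of Theorem 1 terminates by a well-quasi-order argument, and Theorem 2 uses it as a subroutine. We have not established complexity bounds for either problem.

**Other variants**: Theorem 5 uses attackable events that the attacker does not observe, so it makes no claim about eavesdropping attackers that satisfy (NA). Our positive results concern prefix-closed range specifications with $\Sigma_{o,A}\subseteq\Sigma_o$. They do not cover an additional nonblocking requirement on the unattacked system.
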